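# On the Capacity Gain from Unidirectional Destination Cooperation in Cognitive Radio Channels with Correlated Noises

Claude

*Autonomous unpublished manuscript*

*Abstract*—Chu introduced the interference channel with degraded message sets with unidirectional destination cooperation (IC-DMS-UDC), and showed that rates can increase when part of the primary power is moved to the secondary receiver. We determine, up to an additive constant, how large the gain in sum capacity can be. Our main result gives the capacity region of the real scalar Gaussian IC-DMS-UDC to within 5 bits for the primary user and 2 bits for the secondary user, for all link gains, all powers and every noise correlation $\rho\in(-1,1)$. By moving power, the regions of Chu and of Chu and Su gain less than 0.8 bits of sum rate. With independent noises no code gains more than 1.3 bits. With sufficiently correlated noises and generic gains, however, the sum capacity doubles at high signal-to-noise ratio, without any feedback. We also find the exact capacity region of a class of finite-field channels with a common noise, on which the two earlier regions can lose a factor of two.

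## I. Introduction

In the interference channel with degraded message sets (IC-DMS), a secondary sender knows the primary message in advance. Chu [1] added a relay input at the secondary receiver and called the resulting model the IC-DMS-UDC. He derived an achievable rate region from partial-decode-and-forward and Gel'fand–Pinsker coding. His Gaussian examples show that it can pay to divide a fixed primary power between sender 1 and receiver 2.

Chu and Su [2] enlarged this region by Marton coding, compress-and-forward and interference forwarding. Theirs is the largest general region that we know of. Capacity regions are known for some degraded and semi-deterministic classes [2]–[4]. Constant-gap results are known for two components of the Gaussian model: the IC-DMS, by Rini, Tuninetti and Devroye [5], and the relay channel with correlated noises, by Zhou and Yu [6].

We ask how far the gain observed in [1] can be increased. The answer depends on something that [1] leaves unspecified, namely the joint law of the two noises. This law affects neither the capacity of the IC-DMS nor Chu's region. Yet the noises are correlated whenever both receivers hear the same outside interferer. Our results are the following.

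1. For the real scalar Gaussian channel with $|\rho|<1$, four explicit inequalities describe the capacity region to within 5 and 2 bits, uniformly in all parameters (Theorem 1).
2. The sum-capacity gain from moving power is given by an explicit formula, up to a constant. The regions of [1] and [2] obtain less than 0.8 bits of it, whatever distributions are used in them (Corollary 1).
3. For generic gains, the sum degrees of freedom range from 1 to 2 according to the noise correlation and the relay power. The regions of [1] and [2] have at most 1 (Corollary 2).
4. For a class of additive finite-field channels with a common noise of arbitrary law, we obtain the exact capacity region (Theorem 2).

The coding idea is this. Any linear combination of the two channel outputs is the sum of a part known to receiver 1 and a part known to receiver 2. The relay transmits its part, and receiver 1 adds its own. When the noises are strongly correlated, one such combination is almost noiseless. Sender 2 can then steer the relayed signal through digits that lie below the noise floor of both receivers, and use it to cancel its own next symbol at receiver 1. The relay decodes nothing in order to do this.

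Several ingredients are borrowed. Interference neutralization by a cooperating destination appears in Prabhakaran and Viswanath [7]. Analog modulo forwarding appears in Kochman and Zamir [8], and Guo, Draper and Yu [9] use modulo operations for relays with correlated noises and separate digital links. Choosing auxiliary variables that imitate the outputs follows [5]. Gastpar, Lapidoth, Steinberg and Wigger [10] showed that fully correlated noises can double the degrees of freedom when noiseless feedback is available, and our finite-field example is in the spirit of Dueck's feedback example [11]. Farsani and Yu [12] treat correlated noises for broadcast channels with separate conferencing links. The present model has neither feedback nor a separate link.

Section II fixes the model. Section III proves the main theorem, with the converse and the entropy estimates deferred to the appendices. Section IV compares capacity with the known regions, and Section V concludes.

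## II. Notations and Channel Model

### A. Notations

Logarithms are binary, $\mathsf C(x)=\frac12\log(1+x)$ and $x^+=\max\{x,0\}$. We write $X^n=(X_1,\dots,X_n)$. The reduction of $x$ modulo $M$ to $[-M/2,M/2)$ is $[x]_M$. The number congruent to $y$ modulo $M$ that is nearest to $x$ is
$$\langle x,y\rangle_M=x+[y-x]_M .$$

### B. Channel Model

*Definition 1:* A code for a memoryless IC-DMS-UDC $p(y_1,y_2|x_1,x_2,x_3)$ carries independent uniform messages $W_1,W_2$. The input $X_1^n$ is a function of $W_1$, the input $X_2^n$ is a function of $(W_1,W_2)$, and the relay input $X_{3i}$ is a function of $Y_2^{i-1}$. Receiver $j$ estimates $W_j$ from $Y_j^n$. The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

*Definition 2:* The Gaussian IC-DMS-UDC is
$$Y_1=X_1+aX_2+X_3+Z_1,\qquad Y_2=bX_1+X_2+Z_2, \tag{1}$$
with real $a,b$ and constraints $\frac1n\sum_i \mathrm E X_{ji}^2\le P_j$, $j=1,2,3$. The noise $\mathbf Z=(Z_1,Z_2)^{\mathsf T}$ is zero-mean Gaussian, with unit variances, correlation $\rho$ and covariance matrix $\Sigma$. We assume $|\rho|<1$ unless stated otherwise.

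In [1], $a=\sqrt{c_{21}}$ and $b=\sqrt{c_{12}}$. With $\mathbf h_1=(1,b)^{\mathsf T}$ and $\mathbf h_2=(a,1)^{\mathsf T}$, put
$$\mathbf Y=(Y_1-X_3,\;Y_2)^{\mathsf T}=\mathbf h_1X_1+\mathbf h_2X_2+\mathbf Z. \tag{2}$$
We use the following parameters:
$$s=a^2P_2,\qquad p=P_1+s,\qquad \bar P=\big(\sqrt{P_1}+\sqrt s+\sqrt{P_3}\big)^2, \tag{3}$$
$$\kappa=\mathbf h_2^{\mathsf T}\Sigma^{-1}\mathbf h_2=1+\frac{(a-\rho)^2}{1-\rho^2}=a^2+\frac{(1-a\rho)^2}{1-\rho^2}, \tag{4}$$
$$\gamma=\mathbf h_1^{\mathsf T}(\Sigma+P_2\mathbf h_2\mathbf h_2^{\mathsf T})^{-1}\mathbf h_1,\qquad \mu=(1+\kappa P_2)(1+\gamma P_1), \tag{5}$$
$$F=\min\Big\{1+P_2,\ \frac{1+\kappa P_2}{1+s},\ 1+\frac{1+P_3}{a^2}\Big\}. \tag{6}$$
Terms with denominator $a^2$ are read as $+\infty$ when $a=0$. By (4), $\kappa\ge\max\{1,a^2\}$, so $F\ge1$. The Cauchy–Schwarz inequality, applied with the vector $(1,0)^{\mathsf T}$, gives $\gamma\ge1/(1+s)$. Hence
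$$\mu\ge \frac{1+\kappa P_2}{1+s}\,(1+p). \tag{7}$$

## III. The Capacity Region of the Gaussian IC-DMS-UDC to Within a Constant Gap

*Theorem 1:* Let $a,b\in\mathbb R$, $P_1,P_2,P_3\ge0$ and $|\rho|<1$. Let $\mathcal O$ be the set of nonnegative pairs satisfying
$$R_1\le \mathsf C(\bar P), \tag{8}$$
$$R_2\le \mathsf C(P_2), \tag{9}$$
$$R_1+R_2\le \mathsf C(\bar P)+\tfrac12\log F, \tag{10}$$
$$R_1+R_2\le \tfrac12\log(2\mu). \tag{11}$$
Then $\mathcal C\subseteq\mathcal O$, and $\big((R_1-5)^+,(R_2-2)^+\big)\in\mathcal C$ for every $(R_1,R_2)\in\mathcal O$.

The case $P_1=0$ is the Gaussian partially cooperative relay broadcast channel of [13], here with correlated noises.

The proof uses the following inner bound from [5], written with a time-sharing variable.

*Lemma 1:* Consider a finite-alphabet IC-DMS $p(y_1,y_2|x_1,x_2,d)$ whose parameter $D$ is known to all terminals. For any $p(d,x_1,s,u,x_2)$, all nonnegative pairs satisfying
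$$\begin{aligned}R_1&<I(X_1,S;Y_1|D),\\ R_2&<I(U;Y_2|D)-I(U;X_1|D),\\ R_1+R_2&<I(X_1,S;Y_1|D)+I(U;Y_2|D)-I(U;X_1,S|D)\end{aligned} \tag{12}$$
are achievable. If $R_2=0$, the first inequality suffices.

We recall the code. Each $w_1$ has one $X_1$-codeword and a superposed list of $S$-codewords of rate $L_S$. Each $w_2$ has a list of $U$-codewords of rate $L_U$. Sender 2 finds a jointly typical choice if $L_S>0$, $L_U>I(U;X_1|D)$ and $L_S+L_U>I(U;X_1,S|D)$. The messages are decoded if $R_1+L_S<I(X_1,S;Y_1|D)$ and $R_2+L_U<I(U;Y_2|D)$. Eliminating $L_S$ and $L_U$ gives (12).

*Proof of Theorem 1:* The inclusion $\mathcal C\subseteq\mathcal O$ is proved in Appendix A. For the other direction, we fix the relay operation on blocks of $n$ symbols. Each block then becomes one use of a memoryless IC-DMS, to which we apply Lemma 1.

**Choice of Parameters:** Let $\mathbf g=\Sigma^{-1}\mathbf h_2/\sqrt\kappa$. Then $\mathbf g^{\mathsf T}\mathbf h_2=\sqrt\kappa$, and $\mathbf g^{\mathsf T}\mathbf Z$ has unit variance. There are three cases.

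- *Case 1:* $P_3<1$. The relay is silent.
- *Case 2:* $1\le P_3\le18(1+p)$. Put $\tau=\min\{P_3,1+s\}$ and $\mathbf f=\mathbf 0$.
- *Case 3:* $P_3>18(1+p)$. Put
$$\tau=\min\Big\{1+\kappa P_2,\ \max\Big\{1+s,\frac{P_3}{1+\gamma P_1}\Big\}\Big\},\qquad \mathbf f=\pm\sqrt{\tau/\gamma}\,(\Sigma+P_2\mathbf h_2\mathbf h_2^{\mathsf T})^{-1}\mathbf h_1,$$
with the sign chosen so that $\mathbf f^{\mathsf T}\Sigma\mathbf g\ge0$.

In Cases 2 and 3 we have $1\le\tau\le P_3$. In Case 3 we also have $1+s\le\tau\le1+\kappa P_2$. Put $c=\mathbf f^{\mathsf T}\mathbf h_1$, $M=\sqrt{12\tau}$ and $L=\sqrt{12P_3}$. The variable $D$ consists of independent dithers: $D_{1i},D_{2i}$ uniform on $[-M/2,M/2)$, and $D_{3i}$ uniform on $[-L/2,L/2)$.

**Encoding and Transmission for Receiver 2:** Split $\mathbf Y_i=\mathbf Y_i'+\mathbf Y_i''$, where $\mathbf Y_i'=(Y_{1i},0)^{\mathsf T}$ is known to receiver 1 and $\mathbf Y_i''=(-X_{3i},Y_{2i})^{\mathsf T}$ is known to receiver 2. In Cases 2 and 3, the two receivers can form, respectively,
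$$A_i=\langle \mathbf f^{\mathsf T}\mathbf Y_i',\ \mathbf g^{\mathsf T}\mathbf Y_i'+D_{1i}\rangle_M,\qquad B_i=\langle \mathbf f^{\mathsf T}\mathbf Y_i'',\ \mathbf g^{\mathsf T}\mathbf Y_i''+D_{2i}\rangle_M. \tag{13}$$
The relay sends $0$ at time 1 and then
$$X_{3,i+1}=B_i\ \ \text{(Case 2)},\qquad X_{3,i+1}=[B_i+D_{3i}]_L\ \ \text{(Case 3)}. \tag{14}$$
These symbols are uniform, with powers $\tau\le P_3$ and $P_3$.

**Codebook Construction:** Let $X_{1i}\sim\mathcal N(0,P_1)$, $X_{2i}\sim\mathcal N(0,P_2)$ and $G_i,G_i'\sim\mathcal N(0,1)$ be independent of each other, of the noises and of $D$. Put
$$V_i=X_{1i}+aX_{2i},\qquad U_i=bX_{1i}+X_{2i}+G_i'.$$
In Cases 2 and 3, sender 2 imitates $A_i+B_i$ by
$$T_i=\big\langle cX_{1i},\ \mathbf g^{\mathsf T}(\mathbf h_1X_{1i}+\mathbf h_2X_{2i})+G_i+D_{1i}+D_{2i}\big\rangle_M, \tag{15}$$
and we set $S_{i+1}=V_{i+1}+T_i$. In Case 1 we set $S_{i+1}=V_{i+1}+G_{i+1}$. The auxiliary variables in Lemma 1 are $U=U^n$ and $S=(S_2,\dots,S_n)$.

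**Decoding:** The receivers decode as in Lemma 1. Define
$$J=\tfrac1nI(X_1^n,S;Y_1^n|D),\qquad \tfrac12\log\Phi=\mathsf C(P_2)-\tfrac1nI(U;S|X_1^n,D).$$
Data processing gives $I(U;S|X_1^n,D)\le I(U;X_2^n|X_1^n)=n\mathsf C(P_2)$, so $\Phi\ge1$. Since $U_i-Y_{2i}$ has variance 2,
$$I(U;Y_2^n|D)-I(U;X_1^n|D)=h(U|X_1^n)-h(U|Y_2^n)\ge n\big(\mathsf C(P_2)-\tfrac12\big).$$
Thus $\mathcal C$ contains all nonnegative pairs with
$$R_1<J,\qquad R_2<\mathsf C(P_2)-\tfrac12,\qquad R_1+R_2<J+\tfrac12\log\Phi-\tfrac12, \tag{16}$$
and all pairs $(R_1,0)$ with $R_1<J$.

Here Lemma 1 is extended to real alphabets by the usual quantization argument [14, Sec. 3.4], as follows. By Carathéodory's theorem, $D$ may be replaced by a finite-valued variable that preserves the bounds (12) and the relay power. For fixed $D$, the outputs are a fixed function of $\mathbf Y^n$, so their law is continuous in total variation in the inputs. Quantize the inputs toward zero, and quantize $S$, $U$ and the outputs. The subtracted terms in (12) do not increase, and the other terms are lower semicontinuous. The relay symbols are bounded, so their mean power converges. Any small excess is removed by idling for a small fraction of the time.

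**Gap Analysis:** The following estimates are proved in Appendix B.

*Lemma 2:* We have
$$\frac{n}{n-1}J\ge\begin{cases}\frac12\log\dfrac{1+p}{30}&\text{in Cases 1 and 2},\\[2mm] \frac12\log\dfrac{\min\{P_3,\mu\}}{320}&\text{in Case 3}.\end{cases} \tag{17}$$
In Case 1, $\Phi\ge1+P_2/(1+s)$. In Cases 2 and 3,
$$\Phi\ge0.6\,\frac{\min\{(1+P_2)\tau,\ 1+\kappa P_2\}}{s+\tau}. \tag{18}$$

Put
$$r=\min\{\mathsf C(\bar P),\tfrac12\log(2\mu)\},\qquad F^*=\min\Big\{F,\ \max\Big\{1,\frac{2\mu}{1+\bar P}\Big\}\Big\}.$$
Every pair in $\mathcal O$ satisfies $R_1\le r$ and $R_1+R_2\le r+\frac12\log F^*$. We claim that, for large $n$,
$$J>r-5\qquad\text{and}\qquad F^*\le8\Phi. \tag{19}$$

For the first claim, note that $1+\bar P\le(\sqrt{2(1+p)}+\sqrt{P_3})^2$. This is at most $32(1+p)$ in Cases 1 and 2, and at most $2P_3$ in Case 3. So the right side of (17) is at least $r-\frac12\log960>r-5$.

For the second claim, we take the cases in turn.

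*Case 1:* Here $F\le1+\min\{P_2,2/a^2\}\le1+3P_2/(1+s)\le3\Phi$.

*Case 2:* We have $s+\tau\le2(1+s)$. If $\tau\ge s$, then $\tau/(s+\tau)\ge\frac12$. Otherwise $\tau=P_3<s$, and $(1+P_2)\tau/(s+\tau)\ge P_3/(2a^2)$. Hence (18) gives
$$\Phi\ge0.3\min\Big\{1+P_2,\ \frac{1+\kappa P_2}{1+s},\ \frac{P_3}{a^2}\Big\}.$$
If one of the first two terms is smallest, then $F\le\Phi/0.3$. Otherwise $F\le1+2P_3/a^2\le(1+2/0.3)\Phi<8\Phi$.

*Case 3:* We have $s+\tau\le2\tau$ and
$$\frac{1+\kappa P_2}{\tau}\ge\min\Big\{\frac{1+\kappa P_2}{1+s},\frac{\mu}{P_3}\Big\}.$$
So $\Phi\ge0.3\min\{F,\mu/P_3\}$. Since $F^*\le\max\{1,\min\{F,2\mu/P_3\}\}$ and $\Phi\ge1$, we get $F^*\le2\Phi/0.3<8\Phi$.

Now let $(R_1,R_2)\in\mathcal O$. If $R_1\le5$, a point-to-point code achieves $(0,R_2)$. If $R_1>5$ and $R_2\le2$, then $(R_1-5,0)\in\mathcal C$ because $R_1-5<J$. In the remaining case, (9) and (19) show that $(R_1-5,R_2-2)$ satisfies (16). ∎

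## IV. Two Comparisons with the Known Achievable Rate Regions

Both comparisons rest on one inequality that the earlier regions obey.

*Lemma 3:* Let $(R_1,R_2)$ lie in the region of [1, Theorem 1], or lie in the region of [2, Theorem 1] with $R_1>0$. Then
$$R_1+R_2\le I(X_1,X_2,X_3;Y_1)+\big[I(X_2;Y_2|\Omega)-I(X_2;Y_1|\Omega)\big] \tag{20}$$
for some $\Omega$ that includes $X_1,X_3$ and for which $\Omega-(X_1,X_2,X_3)-(Y_1,Y_2)$ is a Markov chain.

*Proof:* The right side equals $I(\Omega;Y_1)+I(X_2;Y_2|\Omega)$. In this proof we use the notation of the cited papers.

For [1], take $\Omega=(Q,T,V,S,W,X_1,X_3)$. Inequality (6) there gives $R_1+R_{2P}\le I(\Omega;Y_1)$. The factorization (3) there gives $I(U;V,S|T,Q)=I(U;\Omega|T,Q)$. So inequality (8) there gives $R_{22}\le I(U;Y_2|\Omega)\le I(X_2;Y_2|\Omega)$.

For [2], let $\mathbf U=(U_{1p},U_1,U_{2p},U_2)$ and $\Omega=(\mathbf U,V_1,V_{12},X_1,X_3)$. Add the first constraint of (III.1.E) to the last of (III.1.F), and subtract the first and last of (III.1.D). The compression terms contribute $B-C$, which is nonpositive by data processing. What remains is
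$$R_1+R_2\le I(\Omega;Y_1)+I(V_2;Y_2|\mathbf U,X_3)-I(V_2;V_1,V_{12}|\mathbf U).$$
The last term equals $I(V_2;\Omega|\mathbf U)$, and we conclude as before. ∎

Pairs with $R_1=0$ are limited by the point-to-point capacity of user 2. They satisfy all the sum-rate bounds that we derive from (20).

### A. The Capacity Region of a Class of Discrete Memoryless IC-DMS-UDC

*Theorem 2:* Consider the channel over $\mathbb F_q$
$$Y_1=X_1+X_2+X_3+\lambda Z,\qquad Y_2=bX_1+X_2+Z,$$
where $b\ne1$, $\lambda\ne1$, and $Z$ is i.i.d. with an arbitrary law. Its capacity region is the set of nonnegative pairs satisfying
$$R_1\le\log q-H(E+\lambda Z|Q),\qquad R_2\le\min\{H(E|Q),\ \log q-H(Z)\} \tag{21}$$
for some $(Q,E)$ independent of $Z$, with $E\in\mathbb F_q$ and $Q$ binary.

*Proof:* **Converse:** Put $Q_i=(W_1,Y_1^{i-1},Y_2^{i-1})$ and $E_i=X_{2i}$. Then $Q_i$ determines $X_{1i}$ and $X_{3i}$, and $Z_i$ is independent of $(Q_i,E_i)$. Up to $o(n)$, Fano's inequality gives
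$$nR_1\le n\log q-H(Y_1^n|W_1)\le n\log q-\sum_iH(E_i+\lambda Z_i|Q_i),$$
$$nR_2\le\sum_iI(W_2;Y_{1i},Y_{2i}|Q_i)\le\sum_iH(E_i|Q_i),$$
and $nR_2\le n(\log q-H(Z))$. Absorb the time index into $Q$. The support lemma [14, App. C] then makes $Q$ binary while preserving the two conditional entropies.

**Codebook Construction:** Replacing $X_2$ by $X_2+bX_1$ and $X_1$ by $(1-b)X_1$, we may assume $b=0$. Draw $Q^n$ i.i.d. Draw codewords $\mathbf x(w_1)$ uniformly from $\mathbb F_q^n$, and codewords $\mathbf e(w_2)$ from $\prod_ip(e_i|Q_i)$. Independently draw a uniform lower triangular matrix $\Psi$ with unit diagonal. The matrix $\Lambda=(I-\Psi^{-1})/(1-\lambda)$ is strictly lower triangular.

**Encoding and Transmission:** The terminals send
$$X_1^n=(I-\Lambda)^{-1}\mathbf x(w_1),\qquad X_2^n=\Psi\mathbf e(w_2),\qquad X_3^n=\Lambda(X_3^n+\lambda Y_2^n).$$
The last equation is a strictly causal recursion.

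**Decoding for Receiver 1:** Since $X_3^n+\lambda Y_2^n=Y_1^n-X_1^n-(1-\lambda)X_2^n$, substitution gives
$$(I-\Lambda)Y_1^n=\mathbf x(w_1)+\mathbf e(w_2)+\lambda Z^n .$$
Averaged over the second codebook, this is a memoryless additive-noise channel given $Q^n$. So every $R_1<\log q-H(E+\lambda Z|Q)$ is decodable.

**Decoding for Receiver 2:** Fix $\delta>0$. Call $z^n$ typical if $p(z_{j+1},\dots,z_n)\ge2^{-(n-j)H(Z)-n\delta}$ for all $j$. The decoder looks for the unique $w$ such that $Y_2^n-\Psi\mathbf e(w)$ is typical. By Kolmogorov's maximal inequality, with probability tending to one, $Z^n$ is typical and the transmitted codeword $\mathbf e$ satisfies $p(e^j|Q^j)\le2^{-jH(E|Q)+n\delta}$ for all $j$. Condition on such $Q^n,\mathbf e,Z^n$.

The longest common prefix of $\mathbf e$ and another codeword $\mathbf e'$ has length $j$ with probability at most $2^{-jH(E|Q)+n\delta}$. In that event, if $j<n$, column $j+1$ of $\Psi$ makes coordinates $j+2,\dots,n$ of $\Psi(\mathbf e-\mathbf e')$ independent and uniform. So $Y_2^n-\Psi\mathbf e'$ is typical with probability at most $2^{-(n-j-1)(\log q-H(Z))+n\delta}$.

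Let $m$ be the minimum in (21). Summing over $j$, a given wrong message is accepted with probability at most $(n+1)2^{-(n-1)m+2n\delta}$. Thus every $R_2<m-2\delta$ is decodable. ∎

*Example:* Take $q=9$, $b=0$, $\lambda=-1$, and $Z$ uniform on the subfield $\mathbb F_3$. Choosing $E$ uniform on $\mathbb F_3$ shows that $\mathcal C=[0,\log3]^2$. Since $Z$ and $-Z$ have the same law, the bracket in (20) vanishes. The regions of [1] and [2] therefore satisfy $R_1+R_2\le\log3$, which is half the sum capacity.

An optimal code for this example is easy to describe. Fix $\omega\in\mathbb F_9\setminus\mathbb F_3$, and let $k_i,m_i\in\mathbb F_3$ be the data of users 1 and 2, with $m_1=0$. Send $X_{1i}=k_i\omega$ and $X_{2i}=m_i\omega+m_{i+1}$. Receiver 2 reads $m_i$ and $m_{i+1}+Z_i$, and sends $X_{3,i+1}=(m_{i+1}+Z_i)\omega$. At time $i$, receiver 1 sees $m_{i+1}-Z_i$. At time $i+1$, its coefficient of $\omega$ is $k_{i+1}+2m_{i+1}+Z_i$. The sum of these two observations is $k_{i+1}$.

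The outer bound of [2, Theorem 2] contains an inequality of the form $R_1+R_2\le I(\Omega;Y_1)+I(X_2;Y_2|\Omega)$, with no Markov condition stated. The example shows that the Markov condition of Lemma 3 cannot be added to it.

### B. Power Allocation in the Gaussian IC-DMS-UDC

As in [1], fix $P_2$ and a primary budget $P_1+P_3=P$. We compare three quantities:

- $C_{\rm DMS}$, the sum capacity when $P_3=0$;
- $C_{\rm UDC}$, the supremum of the sum capacity over all splits of $P$;
- $R_{\rm known}$, the supremum of the sum rates in the regions of [1] and [2], over all splits and all distributions that meet the power constraints.

Put
$$F_0=\max\Big\{1,\frac{1+P_2}{1+s}\Big\},\qquad R_0=\mathsf C(P+s)+\tfrac12\log F_0,$$
$$\Gamma=\frac1{F_0}\min\Big\{1+P_2,\ \frac{1+\kappa P_2}{1+s},\ 1+\frac{1+P}{a^2}\Big\}.$$

*Corollary 1:* For all $a,b,P,P_2$ and $|\rho|<1$,
$$R_0\le C_{\rm DMS}\le R_0+\tfrac12,\qquad R_0\le R_{\rm known}\le R_0+\tfrac12\log3,$$
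$$R_0+\tfrac12\log\Gamma-7.5\le C_{\rm UDC}\le R_0+\tfrac12\log(3\Gamma).$$
In particular, $R_{\rm known}-C_{\rm DMS}<0.8$. If $\rho=0$, then $C_{\rm UDC}-C_{\rm DMS}\le\frac12\log6<1.3$.

Thus, up to an absolute constant, $\frac12\log\Gamma$ is both the gain from moving power and the amount by which the sum rates of [1] and [2] can be improved.

*Proof:* Let $P_3=0$. Sending $W_1$ coherently from both senders gives a rate of at least $\mathsf C(P+s)$. Dirty-paper coding [15] gives the pair $(\mathsf C(P/(1+s)),\mathsf C(P_2))$. Both schemes are instances of [1, Corollary 1], so $C_{\rm DMS}$ and $R_{\rm known}$ are at least $R_0$.

When $P_3=0$, capacity does not depend on $\rho$. Apply (10) with $\rho\to a$ if $|a|\le1$, and with $\rho=1/a$ otherwise. Then $\kappa\to\max\{1,a^2\}$ and $\bar P\le2(P+s)$, which gives $C_{\rm DMS}\le R_0+\frac12$.

The bracket in (20) depends only on the marginal channels. If $|a|\ge1$, it is nonpositive by stochastic degradedness. If $|a|<1$, evaluate it with $\rho=a$, so that $\kappa=1$. It is then at most $I(X_2;Y_2|Y_1,\Omega)$, which is at most $\frac12\log F_0$ by the variance identity (24) in Appendix A. Hence the known regions satisfy
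$$R_1+R_2\le\mathsf C(\bar P)+\tfrac12\log F_0. \tag{22}$$
Every split has $\bar P\le3(P+s)$. So (22) and (10) give the upper bounds on $R_{\rm known}$ and $C_{\rm UDC}$.

For the split $P_1=P_3=P/2$, we have $\bar P\ge P+s$ and $F\ge F_0\Gamma/2$. By (7), also $2\mu\ge F_0\Gamma(1+P+s)$. Since $F\le1+P_2$, the largest sum rate in $\mathcal O$ is the smaller of (10) and (11). This is at least $R_0+\frac12\log\Gamma-\frac12$, and Theorem 1 loses at most 7 more bits.

Finally, $\rho=0$ gives $\kappa=1+a^2$, and hence $\Gamma\le2$. ∎

*Corollary 2:* Fix $b$ and $a\notin\{0,1,-1\}$. Let $P\to\infty$ with
$$P_1=O(P),\qquad P_2=\Theta(P),\qquad P_3=\Theta(P^\beta),\qquad 1-\rho^2=\Theta(P^{-\alpha}),$$
where $\alpha\ge0$ and $0\le\beta\le1$. Then $\mathcal C$, scaled by $1/(\frac12\log P)$, converges to
$$\big\{(d_1,d_2)\in[0,1]^2:\ d_1+d_2\le1+\min\{\alpha,\beta\}\big\}.$$
For $|\rho|=1$ the same holds with $\alpha=\infty$. The regions of [1] and [2] satisfy $d_1+d_2\le1$ in all these cases.

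*Proof:* We have $(1-|a|)^2\le(1-\rho^2)\kappa\le(1+|a|)^2$. Hence $\kappa=\Theta(P^\alpha)$ and $F=\Theta(P^{\min\{\alpha,\beta\}})$. Both $\bar P$ and $p$ are $\Theta(P)$, so by (7) the bound (11) is redundant up to a constant. Theorem 1 gives the stated region, and (22) gives the last assertion.

If $|\rho|=1$, receiver 1 can add independent Gaussian noise of variance $1/P$ and rescale. This produces a channel of the form (1) with $1-\rho^2=1/(P+1)$, whose other parameters change by factors tending to one. For the converse, the proofs of (8), (9) and the third term of (10) remain valid when $|\rho|=1$. ∎

For instance, take the gains $a=0.3$ and $b=2$ used in [1], with $P_2=P$ and an even split of the primary budget. If $1-\rho^2=1/P$, the sum capacity is $\log P+O(1)$. Both $C_{\rm DMS}$ and $R_{\rm known}$ are $\frac12\log P+O(1)$.

## V. Conclusion

We have determined the capacity region of the real scalar Gaussian IC-DMS-UDC to within a gap that is uniform over all $|\rho|<1$. With independent noises, the sum rate that [1] obtains by power allocation can be improved by less than 1.3 bits. With strongly correlated noises it can asymptotically be doubled, and Corollary 1 covers the range in between. The constants 5 and 2 have not been optimized, and the Gaussian scheme is meant for high signal-to-noise ratios. The exact Gaussian capacity region is not determined here.

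## Appendix A: Proof of the Outer Bound

We omit the $o(n)$ terms from Fano's inequality. The noise $Z_{1i}$ is independent of the inputs at time $i$. So Minkowski's inequality gives $h(Y_1^n)\le\frac n2\log2\pi e(1+\bar P)$. Conditioning on the past noises gives $h(Y_1^n|W_1,W_2)\ge\frac n2\log2\pi e$. These two facts prove (8). Revealing $W_1$ to receiver 2 proves (9). Adding (8) and (9) gives the first term of (10).

Let $\tilde Y^n$ have the same conditional law as $Y_2^n$ given the messages. Then
$$\begin{aligned}n(R_1+R_2)&\le I(W_1;Y_1^n)+I(W_2;Y_1^n,\tilde Y^n|W_1)\\&=h(Y_1^n)+h(\tilde Y^n|Y_1^n,W_1)-h(Y_1^n,\tilde Y^n|W_1,W_2).\end{aligned} \tag{23}$$

First take $\tilde Y^n=Y_2^n$. The last entropy is at least $n\log(2\pi e\sqrt{1-\rho^2})$. Since $(W_1,Y_2^{i-1})$ determines $X_{1i}$ and $X_{3i}$, for every real $t$ we have
$$h(Y_2^n|Y_1^n,W_1)\le\sum_ih\big(X_{2i}+Z_{2i}-t(aX_{2i}+Z_{1i})\big).$$
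The average second moment of these variables is at most $(1-ta)^2P_2+1-2t\rho+t^2$, and
$$\min_t\big\{(1-ta)^2P_2+1-2t\rho+t^2\big\}=(1-\rho^2)\frac{1+\kappa P_2}{1+s}. \tag{24}$$
This proves the second term of (10).

Next let $a\ne0$, and take $\tilde Y_i=bX_{1i}+X_{2i}+\tilde Z_i$, where the $\tilde Z_i\sim\mathcal N(0,1)$ are independent of everything else. The last entropy in (23) is at least $n\log2\pi e$. Also
$$h(\tilde Y^n|Y_1^n,W_1)\le\sum_ih\Big(\tilde Z_i-\frac{X_{3i}+Z_{1i}}a\Big)\le\frac n2\log2\pi e\Big(1+\frac{1+P_3}{a^2}\Big).$$
This proves the third term of (10).

Finally, $\mathbf Y^n$ determines both output sequences. Let $\mathbf K$ be the time-averaged second-moment matrix of $(X_1,X_2)$, and let $\mathbf A=(\mathbf h_1\ \mathbf h_2)^{\mathsf T}\Sigma^{-1}(\mathbf h_1\ \mathbf h_2)$. By (2),
$$2^{2(R_1+R_2)}\le\det(I+\mathbf A\mathbf K)=1+\operatorname{tr}(\mathbf A\mathbf K)+\det\mathbf A\det\mathbf K .$$
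For $\mathbf K=\operatorname{diag}(P_1,P_2)$, the right side equals $\mu$. In general $\mathbf K\preceq2\operatorname{diag}(P_1,P_2)$ and $\det\mathbf K\le P_1P_2$, so it is at most $2\mu$. This proves (11). ∎

## Appendix B: Proof of Lemma 2

Let $\nu=P_2/(1+P_2)$, the variance of $X_{2i}$ given $(X_{1i},U_i)$.

In Case 1 the symbols are independent over time. The difference $Y_{1i}-S_i$ has variance 2, so $I(S_i;Y_{1i})\ge\frac12\log\frac{1+p}2$. Also $I(U_i;S_i|X_{1i})=\frac12\log\frac{1+s}{1+a^2\nu}$. Both claims follow. We now treat Cases 2 and 3.

**Wrapped Gaussians:** Let $\varphi_v$ be the $\mathcal N(0,v)$ density. By Poisson summation,
$$\psi(v,M):=\sum_{j\in\mathbb Z}\varphi_v(jM)=\frac1M\sum_{j\in\mathbb Z}e^{-2\pi^2j^2v/M^2}.$$
The first form decreases in $M$, and the second decreases in $v$. Let $W$ be Gaussian with variance $v$ and any mean. By its Fourier series, the density of $[W]_M$ has maximum $\psi(v,M)$ and squared $L^2$ norm $\psi(2v,M)$.

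Put $t=\min\{v,M^2/12\}$. Then $\psi(v,M)\le\psi(t,\sqrt{12t})$ and $\psi(2v,M)\le\psi(2t,\sqrt{12t})$. Numerically,
$$\theta:=\sum_je^{-\pi^2j^2/6}<1.39,\qquad \sum_je^{-\pi^2j^2/3}<1.075 .$$
A density $f$ has entropy at least $-\log\int f^2$, and $12/(2\pi e\cdot1.075^2)>0.6$. Therefore
$$\text{the density of }[W]_M\text{ is at most }\frac{\theta}{\sqrt{12t}},\qquad h([W]_M)\ge\tfrac12\log(2\pi e\cdot0.6\,t). \tag{25}$$

**The Imitation Error:** By (2), (13) and (15), there is an integer $K_i$ with
$$A_i+B_i=T_i+\mathbf g^{\mathsf T}\mathbf Z_i-G_i+MK_i. \tag{26}$$
Put $u_1=A_i-\mathbf f^{\mathsf T}\mathbf Y_i'$, $u_2=B_i-\mathbf f^{\mathsf T}\mathbf Y_i''$ and $u_0=T_i-cX_{1i}$. Condition on the source inputs, the noises, $G^n$ and the dithers before time $i$. Then $u_1,u_2,u_0$ are fixed shifts modulo $M$ of $D_{1i}$, $D_{2i}$ and $D_{1i}+D_{2i}$. They are therefore uniform and pairwise independent, with mean zero and variance $\tau$.

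Let $\Delta_i=\mathbf f^{\mathsf T}(\mathbf h_2X_{2i}+\mathbf Z_i)$. Then
$$MK_i=\Delta_i-\mathbf g^{\mathsf T}\mathbf Z_i+G_i+u_1+u_2-u_0 .$$
By the choice of $\mathbf f$, the variable $\Delta_i$ has variance at most $\tau$ and nonnegative covariance with $\mathbf g^{\mathsf T}\mathbf Z_i$. Hence $M^2\,\mathrm EK_i^2\le4\tau+2\le6\tau$, that is, $\mathrm EK_i^2\le\frac12$. Adding an independent uniform variable on $[-\frac12,\frac12)$ to $K_i$ and using the Gaussian entropy bound gives
$$H(K_i)\le\tfrac12\log2\pi e\big(\tfrac12+\tfrac1{12}\big)<\tfrac12\log10 .$$

Put $N_i=Z_{1,i+1}+\mathbf g^{\mathsf T}\mathbf Z_i-G_i+MK_i$. Since $N_i-MK_i$ has variance 3,
$$h(N_i)\le h(N_i-MK_i)+H(K_i)\le\tfrac12\log(2\pi e\cdot30). \tag{27}$$

**Proof of (17) in Case 2:** By (14) and (26), $Y_{1,i+1}+A_i=S_{i+1}+N_i$. Here $A_i$ is a function of $(Y_{1i},D)$, so $h(Y_{1,i+1}|Y_1^i,S,D)\le h(N_i)$. Conditioning on all variables up to time $i$ gives
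$$h(Y_{1,i+1}|Y_1^i,D)\ge h(V_{i+1}+Z_{1,i+1})=\tfrac12\log2\pi e(1+p).$$
Subtract, use (27), and sum over $1\le i<n$.

**Proof of (17) in Case 3:** Now $Y_{1,i+1}+A_i-D_{3i}\equiv S_{i+1}+N_i$ modulo $L$. Let $S'=[S]_L$, taken componentwise. Reduction modulo $L$ does not increase differential entropy, so (27) gives
$$h(S'|Y_1^n,D)\le\tfrac{n-1}2\log(60\pi e). \tag{28}$$

Expand $h(S'|D)$ by the chain rule backward in time. In the term for $S'_{i+1}$, condition further on $(X_{1j},X_{2j},G_j)$ for all $j>i$. Together with $D$, these determine $V_{i+1}$ and all later components of $S'$. Thus
$$h(S'|D)\ge\sum_{i<n}h([T_i]_L\,|\,D). \tag{29}$$

Given $(X_{1i},D)$, the variable $T_i-cX_{1i}$ is a Gaussian of variance $1+\kappa P_2\ge\tau$ reduced modulo $M$. By (25), its density is at most $\theta/M$. So, given $D$, the density of $[T_i]_L$ is at most $\theta$ times that of $[cX_{1i}+u]_L$, where $u$ is independent of $X_{1i}$ and uniform on $[-M/2,M/2)$.

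The latter density is at most $1/M$, because $M\le L$. By (25) and $c^2=\tau\gamma$, it is also at most $\theta/\sqrt{12\min\{P_3,\tau\gamma P_1\}}$. Moreover, by the choice of $\tau$,
$$\max\big\{\tau,\min\{P_3,\tau\gamma P_1\}\big\}\ge\tfrac12\min\{P_3,\tau(1+\gamma P_1)\}\ge\tfrac12\min\{P_3,\mu\}.$$
Hence $h([T_i]_L|D)\ge\frac12\log\big(6\min\{P_3,\mu\}/\theta^4\big)$. Combining this with (28) and (29), and using $10\pi e\,\theta^4<320$, proves (17).

**Proof of (18):** We have $S_{i+1}-X_{1,i+1}-cX_{1i}=aX_{2,i+1}+u_0$, which has variance $s+\tau$. So
$$h(S|X_1^n,D)\le\tfrac{n-1}2\log2\pi e(s+\tau).$$
The backward expansion used for (29) also gives
$$h(S|X_1^n,U,D)\ge\sum_{i<n}h(T_i|X_{1i},U_i,D).$$
Given $(X_{1i},U_i,D)$, the variable $T_i-cX_{1i}$ is a Gaussian of variance $1+\kappa\nu$ reduced modulo $M$. By (25),
$$\frac1nI(U;S|X_1^n,D)\le\frac12\log\frac{s+\tau}{0.6\min\{\tau,1+\kappa\nu\}}.$$
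Since $(1+P_2)(1+\kappa\nu)\ge1+\kappa P_2$, this proves (18). ∎

## References

[1] H.-Y. Chu, "On the achievable rate regions for a class of cognitive radio channels: Interference channel with degraded message sets with unidirectional destination cooperation," in *Proc. IEEE ISIT*, 2010, pp. 445–449.

[2] H.-Y. Chu and H.-J. Su, "On the capacity region of the cognitive interference channel with unidirectional destination cooperation," in *Proc. IEEE ISIT*, 2011, pp. 2408–2412; arXiv:1102.3763. Long version: arXiv:1102.3127.

[3] M. Kazemi and S. Hashemgeloogerdi, "On the cooperative communication over cognitive interference channel," arXiv:1401.7261.

[4] M. Kazemi, "The capacity of degraded cognitive interference channel with unidirectional destination cooperation," arXiv:1801.06956.

[5] S. Rini, D. Tuninetti and N. Devroye, "The capacity of the semi-deterministic cognitive interference channel and its application to constant gap results for the Gaussian channel," arXiv:1009.3083. See also arXiv:1003.4328, Sec. VIII.

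[6] L. Zhou and W. Yu, "Capacity of the Gaussian relay channel with correlated noises to within a constant gap," arXiv:1110.4999.

[7] V. Prabhakaran and P. Viswanath, "Interference channels with destination cooperation," *IEEE Trans. Inf. Theory*, vol. 57, pp. 187–209, 2011.

[8] Y. Kochman and R. Zamir, "Joint Wyner–Ziv/dirty-paper coding by modulo-lattice modulation," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[9] Y. Guo, S. C. Draper and W. Yu, "Modulo quantization coding for primitive relay and diamond channels with correlated noises," arXiv:2606.22313.

[10] M. Gastpar, A. Lapidoth, Y. Steinberg and M. Wigger, "Coding schemes and asymptotic capacity for the Gaussian broadcast and interference channels with feedback," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] G. Dueck, "Partial feedback for two-way and broadcast channels," *Information and Control*, vol. 46, 1980.

[12] R. K. Farsani and W. Yu, "Gaussian broadcast channels with bidirectional conferencing decoders and correlated noises," in *Proc. IEEE ISIT*, 2023.

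[13] Y. Liang and V. V. Veeravalli, "Cooperative relay broadcast channels," *IEEE Trans. Inf. Theory*, vol. 53, pp. 900–928, 2007.

[14] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[15] M. H. M. Costa, "Writing on dirty paper," *IEEE Trans. Inf. Theory*, vol. 29, pp. 439–441, 1983.
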